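\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,theorem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Order-Optimal Worst-Node Age of Frame-Based Gossiping in Arbitrary Network Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-2cm}

\begin{abstract}
We consider a gossip network in which $n$ nodes on an arbitrary undirected graph track a source. The source updates itself with rate $\lambda_e$ and updates the nodes with arbitrary Poisson rates that sum to $\lambda$. The links share a total gossip rate $B\geq\lambda$. As in the ASUMAN scheme of Mitra and Ulukus, this rate can be reallocated only at the beginning of a frame. Frames begin at Poisson sensing epochs of rate $\sigma$, for instance at the self-updates of the source. We determine the smallest achievable version age of the worst node up to universal constants, for every topology and all such rates. The answer is given by a convex program on the growth of balls in the graph. We achieve it with a \emph{look-ahead} scheme, which uses a backbone computed from the topology and assigns rate to the links that fresh information is about to reach. The matching lower bound holds even for a central controller that knows the entire past. We then consider the setting of ASUMAN, with uniform source rates, $B=n\lambda$, $\sigma=\lambda_e$ and fixed $\lambda_e/\lambda$. There, the optimal age is $\Theta(n^{1/3})$ on the ring, $\Theta(\log n)$ on the two-dimensional grid and $\Theta(1)$ on grids of higher dimension, whereas uniform gossip has polynomial age on all of them. Further, the optimal age is bounded on connected vertex-transitive networks of diameter $O(\sqrt{n}/\log n)$, and unbounded on those of diameter $\omega(\sqrt{n})$. Finally, its largest value over connected networks of minimum degree at least $\delta$ is $\Theta(1+(n/\delta^2)^{1/3})$. Thus, $\sqrt{n}$ is the exact order of connectivity that guarantees bounded age on every connected topology.
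\end{abstract}

\section{Introduction}

In a gossip network, the nodes learn about a time-varying source mostly from one another. Their timeliness is commonly measured by the \emph{version age}, which counts how many versions a node lags behind the source. Reference \cite{yates} studies this metric under uniform gossip, where each of the $n$ nodes splits a rate $\lambda$ equally among its neighbors, and shows that the age in a fully-connected network scales as $\log n$. The effect of the topology on uniform gossip is now well understood: \cite{cluster} considers rings and clustered networks; \cite{grid,tradeoff} consider grids and generalized rings; and \cite{mm} determines the order of the age on every bounded-degree graph, obtaining $\Theta(n^{1/(d+1)})$ on the $d$-dimensional grid. See \cite{survey} for a survey.

Much less is known when the total rate $B=n\lambda$ can be moved to where it is useful. In the ASUMAN scheme of Mitra and Ulukus \cite{asuman}, every self-update of the source starts a frame, the nodes sense their ages, and the freshest nodes share $B$ until the frame ends. This gives $O(1)$ age with $\Theta(n)$ connectivity, and also with $O(\sqrt{n})$ connectivity in a particular clustered network. On rings and grids, however, \cite{asuman} reports an age of $\Omega(n)$ for ASUMAN, and asks for schemes that outperform uniform gossip on such topologies. Among the related works, \cite{dense} reallocates the rate whenever the source updates a node of a fully-connected network; \cite{fair} learns source-to-node rates that reduce the age of the worst node of a sparse network; and \cite{hasan} optimizes the actions of a transmitter that serves fully-connected gossiping receivers. To our knowledge, no earlier work determines what rate reallocation can achieve on a general topology.

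In this paper, we answer this question up to universal constants, for the age of the worst node of an undirected network. We keep the operating constraint of ASUMAN: dividing a shared rate requires network-wide coordination, and hence it takes place only at Poisson sensing epochs. We denote their rate by $\sigma$, and allow any allocation at all at each epoch. We show that, for $B\geq\lambda$, the optimal age is
\begin{align}
a^*=\Theta(\lambda_eT^*),\qquad T^*=\inf\left\{T\geq \frac{n}{B}:\ \Gamma(T)\leq BT(1+\sigma T)\right\},\label{main}
\end{align}
where $\lambda_e$ is the self-update rate of the source and $\Gamma(T)$ is the value of the convex program \eqref{gamma} below. In a vertex-transitive network with uniform source rates, where a ball of radius $r$ contains $v_r$ nodes, the program has the explicit value
\begin{align}
\Gamma(T)=n\bigg(\sum_{r\geq0:\ v_r<n/(\lambda T)}\frac{1}{\sqrt{v_r}}\bigg)^2.\label{transitive}
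\end{align}
For such networks, \eqref{main} also gives the optimal order of the network-average age. For fixed $\lambda_e/\lambda$, the order does not improve if a scheme may choose its own sensing epochs at the same long-run rate.

Our scheme departs from ASUMAN in one essential way. If only the nodes that are fresh at the beginning of a frame may transmit, then information moves one hop per frame. We also give rate to the stale nodes that fresh information is \emph{about to reach}. We do this along a backbone with many levels of cluster heads, whose higher levels use fewer but faster links. For the lower bound, we show that under any scheme, however adaptive, the forest along which a version spreads must pay as much as this backbone does.

Next, we evaluate \eqref{main} for the finitely connected networks of \cite{asuman}; see Table~\ref{tab}. The sum in \eqref{transitive} stays bounded as soon as balls grow like $r^{2+\epsilon}$, so dimension two is critical, and bounded degree is no obstacle to bounded age. Then, we characterize the vertex-transitive networks with bounded age by their diameter, up to a logarithmic factor. Finally, we find the exact order of the worst-case trade-off between minimum degree and age.

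\begin{table}[t]
\centering
\caption{Order of the version age for $B=n\lambda$, uniform source rates and fixed $\lambda_e/\lambda$.}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
network & uniform gossip \cite{mm} & optimum for $\sigma=0$ & optimum for $\sigma=\lambda_e$\\
\hline
ring & $n^{1/2}$ & $n^{1/2}$ & $n^{1/3}$\\
two-dimensional grid & $n^{1/3}$ & $\log^2n$ & $\log n$\\
$d$-dimensional grid, $d\geq3$ & $n^{1/(d+1)}$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

Several of our tools come from other contexts. The program \eqref{gamma} is a majorizing measure functional in the sense of Fernique and Talagrand; see \cite{tal87}, see \cite{tal90,bed06} for power-type integrands, and see \cite{borst} for the convex programming view and for the rounding of measures to trees. The fixed-point argument of Lemma~\ref{lem:balanced} follows an idea of \cite{bed15}. Trees whose edges cost the square root of their load belong to the theory of Gilbert networks \cite{gilbert}, where a link between cost and dimension is known \cite{devillanova}, and multi-level constructions for such costs are standard in network design \cite{guha}. We also use greedy ball selection as in \cite{mettu}, the heavy path decomposition \cite{sleator}, and a first-moment bound for branching processes as in \cite{kingman}. We prove all of these in the form that we need.

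\section{System Model}\label{sect:model}

We consider a source and a set of nodes $\N=\{1,\ldots,n\}$, which are the vertices of an undirected graph. We write $d(i,j)$ for the hop distance and $\N_r(i)=\{j:d(i,j)\leq r\}$ for a ball. For weights $(m_i)$ and a set $A$, we write $m(A)=\sum_{i\in A}m_i$.

The source creates version $k$ at time $t_k$, where $t_1<t_2<\cdots$ is a Poisson process with rate $\lambda_e>0$. Independently, it sends its current version to node $i$ as Poisson arrivals with rate $\lambda_i\geq0$, where $\sum_i\lambda_i=\lambda$. We assume that every connected component receives a positive total rate. The source rates are \emph{uniform} if $\lambda_i=\lambda/n$ for all $i$.

Node $i$ sends its version to a neighbor $j$ with rate $\lambda_{i,j}(t)$, and the receiver keeps the fresher version. The rates satisfy $\sum_{i,j}\lambda_{i,j}(t)\leq B$ at all times, where $B\geq\lambda$. A \emph{scheme} chooses the rates at time $0$ and at every \emph{sensing epoch}, as an arbitrary and possibly randomized function of the entire past. The rates then stay fixed until the next epoch, and the links transmit as independent Poisson processes during this \emph{frame}. We denote the history up to time $t$ by $\F_t$, and distinguish two classes of schemes.
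\begin{itemize}
\item A scheme is \emph{Poisson-framed} if the epochs are the self-updates of the source, in which case $\sigma=\lambda_e$, or the points of an independent Poisson process with rate $\sigma\geq0$. ASUMAN with instantaneous sensing is in this class, and $\sigma=0$ corresponds to fixed rates.
\item A scheme is \emph{self-timed} if it chooses its epochs as stopping times, such that the expected number of epochs in $[0,u]$ is at most $(\sigma+o(1))u$ as $u\to\infty$. This larger class contains ASUMAN with positive back-off times, for $\sigma=2\lambda_e$, and the semi-distributed scheme of \cite{dense}, for $\sigma=\lambda$.
\end{itemize}

All nodes start with version $0$. Let $H_{k,i}$ be the time from $t_k$ until node $i$ holds version $k$ or a later one. The version age of node $i$ and its average are
\begin{align}
\Delta_i(t)=\sum_{k\geq1}\mathbf{1}\{t_k\leq t<t_k+H_{k,i}\},\qquad a_i=\limsup_{u\to\infty}\frac1u\int_0^u\E[\Delta_i(t)]\,dt.\label{age}
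\end{align}
The optimal age $a^*$ is the infimum of $\max_ia_i$ over all Poisson-framed schemes with the given epochs.

Now, we define the quantity in \eqref{main}. For $T>0$, let
\begin{align}
R_T(i)=\min\{r\geq0:\lambda(\N_r(i))\geq1/T\},
\end{align}
with $R_T(i)=\infty$ if there is no such $r$. This is how far node $i$ has to look to find a source update within a time of order $T$. We define
\begin{align}
\Gamma(T)=\min\bigg\{\sum_{i\in\N}m_i:\ m\geq0,\quad \sum_{0\leq r<R_T(i)}\frac{1}{\sqrt{m(\N_r(i))}}\leq1\ \text{ for all }i\bigg\},\label{gamma}
\end{align}
where $1/\sqrt0=\infty$ and an empty sum is $0$. The program is convex, and its value is infinite exactly when some $R_T(i)$ is infinite. The function $\Gamma$ is non-increasing and is finite for large $T$. Hence, $T^*$ in \eqref{main} is finite, and every $T>T^*$ satisfies both conditions in \eqref{main}. Also, $T^*\geq1/\lambda$.

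Choosing equal weights gives
\begin{align}
\Gamma(T)\leq n\max_iW_i(T)^2,\qquad W_i(T)=\sum_{0\leq r<R_T(i)}|\N_r(i)|^{-1/2}.\label{equal}
\end{align}
In a vertex-transitive network with uniform source rates, the average of an optimal $m$ over all automorphisms is feasible by convexity, and has equal weights. Thus, \eqref{equal} holds with equality, which proves \eqref{transitive}.

\section{Opportunistic Gossiping via Look-Ahead}\label{sect:scheme}

In this section, we turn a solution of \eqref{gamma} into a backbone, define the look-ahead scheme on it, and bound the resulting age. We start with a rule for selecting cluster heads.

\begin{lemma}\label{lem:greedy}
Let $X\subseteq\N$ and $\varrho:X\to[0,\infty)$. There is a set of selected nodes in $X$ such that:
\begin{enumerate}
\item every $i\in X$ is within distance $4\varrho(i)$ of a selected node $c$ with $\varrho(c)\leq\varrho(i)$;
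\item the balls $\N_{2\varrho(c)}(c)$ around the selected nodes are disjoint;
\item if $c$ is selected and $i\in X\cap\N_{\varrho(c)}(c)$, then $\varrho(i)\geq\varrho(c)/2$.
\end{enumerate}
\end{lemma}

\begin{Proof}
We scan $X$ in non-decreasing order of $\varrho$, and select $i$ unless a previously selected node is within distance $4\varrho(i)$. This gives the first property. If $c'$ is selected after $c$, then $d(c,c')>4\varrho(c')\geq2\varrho(c)+2\varrho(c')$, which gives the second. Suppose that the third fails for $c$ and $i$, and let $c'$ be the node given by the first property for $i$. Then, $\varrho(c')<\varrho(c)$ and $d(c,c')\leq\varrho(c)+4\varrho(i)<3\varrho(c)$. Thus, $c$ would not have been selected, which is a contradiction.
\end{Proof}

Next, in Lemma~\ref{lem:chain}, we apply this rule at all scales.

\begin{lemma}\label{lem:chain}
Let $S\subseteq X\subseteq\N$, and let $m\geq0$ be weights on $X$ with total $M$, such that
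\begin{align}
\sum_{0\leq r<d(i,S)}m(\N_r(i))^{-1/2}\leq\kappa\quad\text{for all }i\in X.\label{chainhyp}
\end{align}
Then, there are edge weights $\rho_e\geq0$ with $\sum_e\rho_e\leq200\kappa M$, such that every $i\in X$ is joined to $S$ by a path $P$ with $\sum_{e\in P}1/\rho_e\leq200\kappa$.
\end{lemma}

\begin{Proof}
Let $b=11$. For $k\in\mathbb{Z}$ and $i\in X$, let $r_k(i)$ be the smallest $r\geq0$ such that $\N_r(i)$ has weight at least $b^{2k}$ or meets $S$. This radius is non-decreasing in $k$ and satisfies $r_k(j)\leq r_k(i)+d(i,j)$. By \eqref{chainhyp},
\begin{align}
\sum_kb^{-k}r_k(i)=\sum_{0\leq r<d(i,S)}\ \sum_{k:\,b^{2k}>m(\N_r(i))}b^{-k}\leq1.1\kappa.\label{radii}
\end{align}

We apply Lemma~\ref{lem:greedy} with $\varrho=r_k$, and let $Q_k$ be the set of selected nodes $c$ with $r_k(c)<d(c,S)$. The ball of radius $r_k(c)$ around each $c\in Q_k$ has weight at least $b^{2k}$. Any other selected node $c$ has $d(c,S)=r_k(c)$. Therefore, every $i\in X$ is within distance $5r_k(i)$ of $Q_k\cup S$. By \eqref{chainhyp}, all nodes of $X\setminus S$ have positive weight. Hence, for a small enough $k_0$, we have $r_{k_0}\equiv0$ and $Q_{k_0}=X\setminus S$. For $b^{2k}>M$, the set $Q_k$ is empty.

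Starting from $\rho=0$, for every $k\geq k_0$ and $c\in Q_k$, we take a shortest path from $c$ to $Q_{k+1}\cup S$, and add $b^k$ to the weight of each of its edges. This path has at most $5r_{k+1}(c)$ edges.

First, we bound the total weight. For $c\in Q_k$ and $i\in X\cap\N_{r_k(c)}(c)$, the third property in Lemma~\ref{lem:greedy} gives
\begin{align}
r_{k+1}(c)\leq r_{k+1}(i)+r_k(c)\leq r_{k+1}(i)+2r_k(i)\leq3r_{k+1}(i).
\end{align}
Averaging over this ball with the weights $m$, the path of $c$ adds a total weight of at most
\begin{align}
5b^kr_{k+1}(c)\leq15b^{-k}\sum_{i\in X\cap\N_{r_k(c)}(c)}m_ir_{k+1}(i).
\end{align}
For each $k$, these balls are disjoint. Summing over $c$ and $k$ and using \eqref{radii}, we obtain $\sum_e\rho_e\leq15b\cdot1.1\kappa M\leq200\kappa M$.

Next, for $i\in X\setminus S$, we follow the paths from $x_{k_0}=i$ through $x_k\in Q_k$ until we reach $S$. Let $\ell_k$ be the length of the path that leaves $x_k$. Then,
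\begin{align}
\ell_k\leq5r_{k+1}(x_k)\leq5r_{k+1}(i)+5\sum_{l<k}\ell_l.
\end{align}
Multiplying by $b^{-k}$ and summing over $k$ gives
\begin{align}
\sum_kb^{-k}\ell_k\leq5b\cdot1.1\kappa+\frac{5}{b-1}\sum_lb^{-l}\ell_l.
\end{align}
Since $5/(b-1)=1/2$, the left hand side is at most $121\kappa$. It bounds the sum of $1/\rho_e$ along a walk from $i$ to $S$, and hence along a path, completing the proof.
\end{Proof}

Now, we build the backbone. Given \emph{nominal rates} $\nu_{j,l}\geq0$ on the links, we define the \emph{delay} of a directed path as the sum of $1/\nu_{j,l}$ over its links.

\begin{lemma}\label{lem:backbone}
Let $\Gamma(T)<\infty$, $K=1200$ and $D=2K^2T$. There are nominal rates with $\sum_{j,l}\nu_{j,l}\leq\Gamma(T)/T$ such that the following holds. For every node $i$, there is a set $A_i$ with $\lambda(A_i)\geq1/T$, each node of which has a path to $i$ with delay at most $D$.
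\end{lemma}

\begin{Proof}
Let $m$ be optimal in \eqref{gamma} and write $R=R_T$. We apply Lemma~\ref{lem:greedy} with $X=\N$ and $\varrho=R$, and denote the selected set by $S$. Then, $d(i,S)\leq4R(i)$. Since the terms in \eqref{gamma} are non-increasing in $r$, \eqref{chainhyp} holds with $\kappa=4$. Thus, Lemma~\ref{lem:chain} joins every node to some $c\in S$, using a total weight of at most $800\Gamma(T)$.

We also join each $c\in S$ to all nodes of $X_c=\N_{R(c)}(c)$. To do this, we move the weight of each node in $\N_{2R(c)}(c)$ to a nearest node of $X_c$, and denote the resulting weights on $X_c$ by $m^c$. Let $i\in X_c$ and $r<d(i,c)$. A node $j\in\N_{\lfloor r/2\rfloor}(i)$ lies in $\N_{2R(c)}(c)$, and its weight moves by at most $d(i,j)$. Hence, $m^c(\N_r(i))\geq m(\N_{\lfloor r/2\rfloor}(i))$. Further, $d(i,c)\leq R(c)\leq2R(i)$ by Lemma~\ref{lem:greedy}. Therefore, \eqref{chainhyp} holds for $X_c$, $\{c\}$ and $m^c$ with $\kappa=2$. The balls $\N_{2R(c)}(c)$ are disjoint, so these applications of Lemma~\ref{lem:chain} together use a weight of at most $400\Gamma(T)$.

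Let $\rho$ be the sum of all these edge weights, and give both directions of each edge $e$ the nominal rate $\rho_e/(2KT)$. The nominal rates sum to at most $\Gamma(T)/T$. If $i$ is joined to $c$, we take $A_i=X_c$, which has source rate at least $1/T$. Going through $c$, each node of $A_i$ reaches $i$ with $\sum1/\rho_e\leq400+800=K$, i.e., with delay at most $D$.
\end{Proof}

We are ready to define the scheme. We fix $T>T^*$, so that
\begin{align}
n\leq BT,\qquad\sum_{j,l}\nu_{j,l}\leq B(1+\sigma T).\label{feasible}
\end{align}
If $\sigma T\leq1$, we simply use the fixed rates $\nu_{j,l}/2$. If $\sigma T>1$, the backbone may be too expensive to operate all at once. In this case, we divide time into \emph{cycles} of length $L=4D+16T$. We call a node \emph{fresh} if its version is at least the version that the source had at the beginning of the current cycle, and \emph{stale} otherwise. At each sensing epoch, the \emph{look-ahead scheme} takes two steps:
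\begin{enumerate}
\item A link $(j,l)$ with $\nu_{j,l}>0$ is switched on for the frame if $l$ is stale and some fresh node, possibly $j$ itself, has a path to $j$ with delay at most $1/\sigma$. All other links are off.
\item With $\Lambda$ denoting the total nominal rate of the links that are on, each of these links uses the rate $\alpha\nu_{j,l}$, where $\alpha=\min\{1,B/\Lambda\}$.
\end{enumerate}
The first step needs only a signal from the fresh nodes to the backbone links near them. The second step needs one network-wide number, which plays the role that the number of freshest nodes plays in ASUMAN. Before the first epoch, all links are off.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every network and every $T>T^*$, the scheme above is Poisson-framed, respects the total rate $B$, and achieves $a_i\leq C\lambda_eT$ for all $i\in\N$.
\end{theorem}

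\begin{Proof}
The first two claims follow from the definition and \eqref{feasible}. By \eqref{age}, it suffices to show that $\E[H_{k,i}\mid\F_{t_k}]\leq CT$. If $\sigma T\leq1$, the source updates a node of $A_i$ after a mean time of at most $T$, and this update reaches $i$ after a further mean time of at most $2D$. From now on, let $\sigma T>1$.

We consider one cycle, condition on its past, and measure time from its beginning. We imagine that the cycle never ends, which changes nothing before time $L$. Then, fresh nodes stay fresh. Let $H_i$ be the time at which $i$ becomes fresh, and let $s_0$ be the first epoch. At any time after $s_0$, either $\alpha=1$ or $\alpha\Lambda=B$. Hence,
\begin{align}
1\leq\alpha(t)+\frac{\alpha(t)\Lambda(t)}{B}.\label{split}
\end{align}
We bound the integrals of the two terms separately.

Both bounds use the following observation. Suppose that at an epoch $\tau$, a path $P$ starts at a fresh node, and the senders of all its links are within delay $1/\sigma$ of this node. Let $\tau'\geq\tau$ be the first time at which the last node of $P$ is fresh. Then,
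\begin{align}
\E\bigg[\int_\tau^{\tau'}\alpha(t)\,dt\ \bigg|\ \F_\tau\bigg]\leq\sum_{(j,l)\in P}\frac{1}{\nu_{j,l}}.\label{cross}
\end{align}
Indeed, after $\tau$, each link of $P$ is on whenever its receiver is stale. While $j$ is fresh and $l$ is stale, the link $(j,l)$ makes $l$ fresh with rate $\alpha\nu_{j,l}$, and this can happen only once. Thus, the integral of $\alpha$ over such times has mean at most $1/\nu_{j,l}$. At every time in $[\tau,\tau')$, some link of $P$ has a fresh sender and a stale receiver, which proves \eqref{cross}.

For the second term in \eqref{split}, we divide the time for which a link $(j,l)$ is on into three parts.
\begin{itemize}
\item Both $j$ and $l$ are stale. When the link is first switched on, a fresh node has a path to $j$ with delay at most $1/\sigma$. By \eqref{cross}, the integral of $\alpha$ over this part has mean at most $1/\sigma$.
\item Node $j$ is fresh and $l$ is stale. Summed over all links, the integral of $\alpha\nu_{j,l}$ over this part has mean at most $n$, since each node becomes fresh only once.
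\item Node $l$ is fresh. This part ends at the next epoch, so its mean length is at most $1/\sigma$.
\end{itemize}
Using \eqref{feasible} and $1/\sigma<T$, we obtain
\begin{align}
\E\int_{s_0}^\infty\alpha(t)\Lambda(t)\,dt\leq n+\frac2\sigma\sum_{j,l}\nu_{j,l}\leq5BT.\label{load}
\end{align}

For the first term in \eqref{split}, let $s_1$ be the first time after $s_0$ at which the source updates a node of $A_i$. Then, $\E[s_1]\leq1/\sigma+T$. We take a path from this node to $i$ with delay at most $D$, and group its links according to the integer part of $\sigma$ times the delay up to their sender. This gives at most $\sigma D+1$ consecutive subpaths. Once the first node of a subpath is fresh, we wait for the next epoch and apply \eqref{cross}. Since $\alpha\leq1$,
\begin{align}
\E\int_{s_1}^{\max\{s_1,H_i\}}\alpha(t)\,dt\leq\frac{\sigma D+1}{\sigma}+D=2D+\frac1\sigma.\label{travel}
\end{align}

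Combining \eqref{split}, \eqref{load} and \eqref{travel} yields $\E[H_i]\leq2D+8T=L/2$. By Markov's inequality, node $i$ becomes fresh within each cycle with probability at least $1/2$, whatever the past. Node $i$ holds version $k$ or a later one as soon as this happens in a cycle that begins after $t_k$. Therefore, $\E[H_{k,i}\mid\F_{t_k}]\leq L+2L$, concluding the proof.
\end{Proof}

The scheme also works if every transmission has to go to a uniformly chosen neighbor, at the cost of a factor equal to the maximum degree $d_{\max}$. We run it with the total rate $B/d_{\max}$ and the parameter $d_{\max}T$, which satisfy the conditions in \eqref{main}, and we let node $j$ use the rate $\max_l\lambda_{j,l}$ on all its links. The proof uses only that the links are at least as fast as prescribed, so it is unchanged.

\section{Optimality of the Look-Ahead Scheme}\label{sect:converse}

In this section, we show that no scheme does better by more than a constant factor. We first choose the weights with which we will average the ages of the nodes.

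\begin{lemma}\label{lem:balanced}
Suppose that $0<\Gamma(T)<\infty$, and let $X=\{i:R_T(i)\geq1\}$. There are weights $m$, positive on $X$ and zero elsewhere, such that the constraint in \eqref{gamma} holds with equality for every $i\in X$. In particular, $m(\N)\geq\Gamma(T)$.
\end{lemma}

\begin{Proof}
For positive weights on $X$ and $i\in X$, let $w_i(m)$ be the sum in the constraint of node $i$. Its first term is $m_i^{-1/2}$, and no term is larger. Hence, $1\leq m_iw_i(m)^2\leq R_T(i)^2$. Therefore, the continuous map $m\mapsto(m_iw_i(m)^2)_{i\in X}$ takes the box $\prod_{i\in X}[1,R_T(i)^2]$ into itself. By Brouwer's theorem, it has a fixed point, and there $w_i(m)=1$ for all $i\in X$.
\end{Proof}

For a rooted forest in the graph, we denote the depth of a node $i$ by $h(i)$, and the total weight of $i$ and its descendants by $f_i$. In Lemma~\ref{lem:forest}, we show that the growth of balls forces $\sum_i\sqrt{f_i}$ to be large.

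\begin{lemma}\label{lem:forest}
For any weights $m\geq0$ and any rooted forest in the graph with node set $U$,
\begin{align}
\sum_{j\in U}\sqrt{f_j}\geq\frac14\sum_{i\in U:\,m_i>0}m_i\sum_{0\leq r<h(i)}m(\N_r(i))^{-1/2}.
\end{align}
\end{lemma}

\begin{Proof}
We list the nodes in depth-first order, one tree after another, and assign to them consecutive intervals $I_i\subset\mathbb{R}$ of lengths $m_i$. The intervals of $j$ and its descendants form one interval $\bar I_j$ of length $f_j$. For $z\in\mathbb{R}$ and $y>0$, let $\phi(z,y)$ be the number of non-root nodes $j$ such that $\bar I_j$ contains exactly one of $z$ and $z+y$. Then,
\begin{align}
\int_{\mathbb{R}}\int_0^\infty\phi(z,y)\,y^{-3/2}\,dy\,dz=\sum_{j\text{ non-root}}\int_0^\infty2\min\{f_j,y\}\,y^{-3/2}\,dy=8\sum_{j\text{ non-root}}\sqrt{f_j}.\label{double}
\end{align}

Now, fix $z\in I_i$ and $r<h(i)$. If $z+y\in I_l$ for a node $l$ in the tree of $i$, then $\phi(z,y)$ is the distance between $i$ and $l$ in this tree, which is at least $d(i,l)$. Otherwise, $\phi(z,y)\geq h(i)>r$. Hence, the set $\{y>0:\phi(z,y)\leq r\}$ has measure at most $m(\N_r(i))$. Since $y^{-3/2}$ is decreasing,
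\begin{align}
\int_0^\infty\mathbf{1}\{\phi(z,y)>r\}\,y^{-3/2}\,dy\geq\int_{m(\N_r(i))}^\infty y^{-3/2}\,dy=2\,m(\N_r(i))^{-1/2}.
\end{align}
We sum this over $r<h(i)$, integrate over $z\in I_i$ and sum over $i$. The left hand side is then at most \eqref{double}, completing the proof.
\end{Proof}

Next, we bound the same quantity from above for the forest along which a version spreads. Fix an update $k$ and a duration $t>0$. We call a node \emph{informed} once it holds version $k$ or a later one, and let $U_k=\{i:H_{k,i}\leq t\}$. We make $U_k$ a rooted forest: the roots are the nodes informed by the source, and the parent $p(j)$ of any other node $j$ is the neighbor that informed it. Let $J_k$ be the number of frames that meet $(t_k,t_k+t]$. We write $\E_k$ for the expectation given $\F_{t_k}$. No node is informed at time $t_k$, and each transmission informs at most one node. Thus,
\begin{align}
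\E_k|U_k|\leq(B+\lambda)t\leq2Bt.\label{count}
\end{align}

\begin{lemma}\label{lem:spread}
For any scheme and any fixed weights $m\geq0$ with total $M$, this forest satisfies
\begin{align}
\E_k\sum_{j\in U_k}\sqrt{f_j}\leq18\sqrt{MBt\,\E_k[J_k]}.
\end{align}
\end{lemma}

\begin{Proof}
We measure time from $t_k$, condition on $\F_{t_k}$ throughout, and drop the index $k$. Let $\gamma_i(s)=\sum_j\lambda_{i,j}(s)$ be the total rate of node $i$. For a non-root $j\in U$, we define
\begin{align}
\xi_j=\int_{H_{p(j)}}^{H_j}\gamma_{p(j)}(s)\,ds.
\end{align}
For $i\in U$, let $Z_i\geq0$ be the maximum of $\sum_{v=1}^l(1-4\sqrt{\xi_{i_v}})$ over all downward paths $i=i_0,i_1,\ldots,i_l$ in the forest, with $l\geq0$. This measures how lucky a chain of transmissions from $i$ has been.

We first show that no scheme can arrange much luck. Let $g(y)=e^{1-4\sqrt y}$ and $q=\int_0^\infty g(y)\,dy=e/8$. Let $Y_{i,l}$ be the sum of $\prod_{v=1}^lg(\xi_{i_v})$ over all downward paths of length $l$ from $i$. We claim that $\E[Y_{i,l}\mid\F_{H_i}]\leq q^l$ on $\{i\in U\}$. This is clear for $l=0$. For the induction step, we write $Y_{i,l+1}=\sum_{j:\,p(j)=i}g(\xi_j)Y_{j,l}$. Both the event that $j$ is a child of $i$ and the value of $\xi_j$ are known at time $H_j$. Conditioning on $\F_{H_j}$ in each term gives
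\begin{align}
\E[Y_{i,l+1}\mid\F_{H_i}]&\leq q^l\,\E\bigg[\sum_{j:\,p(j)=i}g(\xi_j)\ \bigg|\ \F_{H_i}\bigg]\\
&\leq q^l\,\E\bigg[\int_{H_i}^tg\Big(\int_{H_i}^s\gamma_i(s')\,ds'\Big)\gamma_i(s)\,ds\ \bigg|\ \F_{H_i}\bigg]\leq q^{l+1}.
\end{align}
Here, the second inequality holds because each child uses a different transmission of $i$, and these transmissions have intensity $\gamma_i$. The third follows from a change of variables. This proves the claim. Since $e^{Z_i}\leq\sum_{l\geq0}Y_{i,l}$ and $1/(1-q)<2$, Markov's inequality and \eqref{count} give
\begin{align}
\E\,|\{i\in U:Z_i>z\}|\leq4Bt\,e^{-z},\qquad z\in\mathbb{R}.\label{luck}
\end{align}

Next, we decompose the forest into paths. For each node with children, we call one child with the largest $f$ \emph{heavy}. We call all nodes that are not heavy, including the roots, \emph{tops}. Following heavy children from the tops partitions $U$ into downward paths. On such a path $i_0,\ldots,i_l$, the numbers $\sqrt{f_{i_v}}$ are non-increasing. Hence, summation by parts gives $\sum_{v=1}^l\sqrt{f_{i_v}}(1-4\sqrt{\xi_{i_v}})\leq\sqrt{f_{i_0}}Z_{i_0}$. Adding over all paths,
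\begin{align}
\sum_{j\in U}\sqrt{f_j}\leq\sum_{i\text{ top}}\sqrt{f_i}\,(1+Z_i)+4\sum_{j\text{ heavy}}\sqrt{f_j\xi_j}.\label{twosums}
\end{align}

To bound the first sum, fix $y>0$. For each top with $f\geq y$, we take the last node on its path with $f\geq y$. All children of this node have $f<y$. Thus, the subtrees of these nodes are disjoint, and there are at most $M/y$ such tops. In other words, the $v$th largest value of $f$ among the tops is at most $M/v$. Hence, the sum of $\sqrt{f_i}$ over any $v$ tops is at most $2\sqrt{Mv}$. Using Jensen's inequality and \eqref{luck},
\begin{align}
\E\sum_{i\text{ top}}\sqrt{f_i}\,(1+Z_i)=\E\int_{-1}^\infty\sum_{i\text{ top}:\,Z_i>z}\sqrt{f_i}\,dz\leq2\sqrt M\int_{-1}^\infty\sqrt{4Bt\,e^{-z}}\,dz\leq14\sqrt{MBt}.\label{firstsum}
\end{align}

To bound the second sum, let $\bar\gamma_i$ be the largest value of $\gamma_i$ on $(0,t]$. Then, $\xi_j\leq\bar\gamma_{p(j)}(H_j-H_{p(j)})$. The rates are constant within frames, so $\sum_i\bar\gamma_i\leq BJ$. Further, $\sum_{j\text{ non-root}}f_j(H_j-H_{p(j)})\leq Mt$, since the weight $m_i$ is multiplied in this sum by the time that passes between the informing of the root of $i$ and of $i$ itself. Each node has at most one heavy child. Therefore, the Cauchy--Schwarz inequality gives
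\begin{align}
\sum_{j\text{ heavy}}\sqrt{f_j\xi_j}\leq\sqrt{BJ}\,\sqrt{Mt}.\label{secondsum}
\end{align}
Substituting \eqref{firstsum} and \eqref{secondsum} in \eqref{twosums}, and using $J\geq1$ and Jensen's inequality, completes the proof.
\end{Proof}

Now, we combine Lemmas~\ref{lem:balanced}, \ref{lem:forest} and \ref{lem:spread} to obtain the lower bound.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, in every network,
\begin{align}
\max_ia_i&\geq c\,\lambda_eT^*&&\text{for every Poisson-framed scheme},\label{lb1}\\
\max_ia_i&\geq c\,\lambda_eT^*\min\{1,\lambda_eT^*\}&&\text{for every self-timed scheme}.\label{lb2}
\end{align}
If the network is vertex-transitive and the source rates are uniform, then both bounds also hold for $\frac1n\sum_ia_i$.
\end{theorem}

\begin{Proof}
Fix $0<T<T^*$. We first find a probability vector $\mu$ on $\N$ such that, for all $k$ and $t$,
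\begin{align}
\E_k[\mu(U_k)]\leq\frac{2t}{T}+72\sqrt{\frac{t\,\E_k[J_k]}{T(1+\sigma T)}}.\label{key}
\end{align}
If $T<n/B$, the uniform vector satisfies \eqref{key} by \eqref{count}. If $\Gamma(T)=\infty$, we take $\mu$ uniform on the nodes with $R_T(i)=\infty$. The component of such a node has source rate less than $1/T$, so the node is in $U_k$ with probability at most $t/T$.

In the remaining case, $BT(1+\sigma T)<\Gamma(T)<\infty$. We take $m$ from Lemma~\ref{lem:balanced}, with total $M>BT(1+\sigma T)$, and set $\mu=m/M$. Let $U'$ be the set of nodes $i\in U_k$ with $h(i)\geq R_T(i)$. Since the constraints hold with equality wherever $m_i>0$, Lemma~\ref{lem:forest} gives $m(U')\leq4\sum_{j\in U_k}\sqrt{f_j}$. By Lemma~\ref{lem:spread},
\begin{align}
\E_k[\mu(U')]\leq72\sqrt{Bt\,\E_k[J_k]/M},
\end{align}
which is at most the second term in \eqref{key}. If $i\in U_k\setminus U'$, then the source has updated a node within distance $R_T(i)-1$ of $i$ during $(t_k,t_k+t]$. By the definition of $R_T(i)$, this has probability at most $t/T$. This proves \eqref{key}. In a vertex-transitive network with uniform source rates, equal weights have the property in Lemma~\ref{lem:balanced}, so $\mu$ can be taken uniform in all three cases.

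Next, we pass from single updates to the age. For $u>t$, let $\mathcal{K}$ be a set of updates with $t_k\leq u-t$, such that it is known at time $t_k$ whether $k\in\mathcal{K}$. Let $\bar J=\E[\sum_{k\in\mathcal{K}}J_k]/\E|\mathcal{K}|$. From \eqref{age}, \eqref{key} and the Cauchy--Schwarz inequality,
\begin{align}
\E\int_0^u\sum_i\mu_i\Delta_i(s)\,ds\geq t\,\E\sum_{k\in\mathcal{K}}\big(1-\mu(U_k)\big)\geq t\,\E|\mathcal{K}|\Bigg(1-\frac{2t}{T}-72\sqrt{\frac{t\bar J}{T(1+\sigma T)}}\Bigg).\label{little}
\end{align}

Let $\epsilon=10^{-6}$. For a Poisson-framed scheme, we choose $t=\epsilon T$ and include all updates with $t_k\leq u-t$ in $\mathcal{K}$. Then, $\bar J=1+\sigma t$.

For a self-timed scheme, we choose $t=\epsilon T\min\{1,\lambda_eT\}$, and include $k$ only if at most $2\lambda_et$ updates lie in $[t_k-t,t_k)$. The other updates seen from a Poisson arrival again form a Poisson process, so Markov's inequality gives $\E|\mathcal{K}|\geq\lambda_e(u-t)/2$. Each epoch lies in at most $2\lambda_et+1$ of the windows $(t_k,t_k+t]$ with $k\in\mathcal{K}$, as we see by applying the condition to the last such window. Therefore,
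\begin{align}
\limsup_{u\to\infty}\bar J\leq1+\frac{2(2\lambda_et+1)\sigma}{\lambda_e}=1+4\sigma t+\frac{2\sigma}{\lambda_e}.
\end{align}

In both cases, $\E|\mathcal{K}|\geq\lambda_e(u-t)/2$ and $\limsup_{u\to\infty}t\bar J\leq6\epsilon T(1+\sigma T)$. Since $2\epsilon+72\sqrt{6\epsilon}<1/2$, dividing \eqref{little} by $u$ and letting $u\to\infty$ yields $\sum_i\mu_ia_i\geq\lambda_et/4$. Letting $T\uparrow T^*$ concludes the proof.
\end{Proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together prove $a^*=\Theta(\lambda_eT^*)$ with universal constants, as claimed in \eqref{main}. Since $T^*\geq1/\lambda$, the extra factor in \eqref{lb2} is at least $\min\{1,\lambda_e/\lambda\}$. Thus, for fixed $\lambda_e/\lambda$, the look-ahead scheme is order-optimal even among the self-timed schemes.

The formula also limits the value of age sensing. If $T$ satisfies the conditions in \eqref{main} for a sensing rate $\sigma$, then $T(1+\sigma T)$ satisfies them for sensing rate $0$, because $\Gamma$ is non-increasing. Hence, if $a^*$ is the optimum for $\sigma=\lambda_e$, then suitable fixed rates achieve $O(a^*(1+a^*))$ on the same network. The two-dimensional grid below shows that this quadratic gap does occur.

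\section{Average Age Scaling for Networks with Finite Connectivity}\label{sect:finite}

In this section and the next, we take $B=n\lambda$ and fix $\lambda_e/\lambda$, as in \cite{asuman}. The constants may depend on this ratio. We write $x=\lambda T$ and $s=\sigma/\lambda$, so that \eqref{main} becomes
\begin{align}
a^*=\Theta(x^*),\qquad x^*=\inf\{x\geq1:\ \Gamma(x/\lambda)\leq nx(1+sx)\}.\label{xstar}
\end{align}
For a vertex-transitive network with uniform source rates, \eqref{transitive} turns the condition in \eqref{xstar} into
\begin{align}
W(x)^2\leq x(1+sx),\qquad W(x)=\sum_{r\geq0:\ v_r<n/x}v_r^{-1/2}.\label{W}
\end{align}

\begin{theorem}\label{thm:grids}
Consider the wrap-around $d$-dimensional grid with equal sides, for fixed $d$, with uniform source rates. Uniformly in $s\geq0$,
\begin{align}
a^*=\begin{cases}
\Theta\big(1+\min\{\sqrt n,\ (n/s)^{1/3}\}\big),&d=1,\\
\Theta\big(1+\min\{\log^2n,\ (\log n)/\sqrt s\}\big),&d=2,\\
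\Theta(1),&d\geq3.
\end{cases}
\end{align}
In particular, for $\sigma=\lambda_e$, the optimal age is $\Theta(n^{1/3})$ on the ring and $\Theta(\log n)$ on the two-dimensional grid.
\end{theorem}

\begin{Proof}
Up to the diameter, $v_r=\Theta((r+1)^d)$. For $d=1$, this gives $W(x)^2=\Theta(n/x)$ for $1\leq x<n$. For $d=2$, it gives $W(x)=O(\log n)$ for all $x\geq1$, and $W(x)=\Omega(\log n)$ for $x\leq\sqrt n$. For $d\geq3$, it gives $W(x)=O(1)$. Solving \eqref{W} in each case completes the proof.
\end{Proof}

By the remark after Theorem~\ref{thm:upper}, the same orders hold if each node can gossip only to a uniformly chosen neighbor. Next, we show that among vertex-transitive networks, the diameter almost decides whether the age is bounded.

\begin{theorem}\label{thm:diameter}
Consider connected vertex-transitive networks with diameter $\mathsf{d}$, uniform source rates and $\sigma=\lambda_e$. If $\mathsf{d}=O(\sqrt n/\log n)$, then $a^*=O(1)$. If $\mathsf{d}/\sqrt n\to\infty$, then $a^*\to\infty$.
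\end{theorem}

\begin{Proof}
We use the following result of Tessera and Tointon \cite[Thm.~1.12(ii)]{tt}. There are universal constants $\varepsilon,C'>0$ such that, in any connected vertex-transitive graph, $v_r\leq\varepsilon r^3$ for some $r\geq1$ implies $v_{r'}\leq C'(r'/r)^2v_r$ for all $r'\geq r$. Taking $r'=\mathsf{d}$ gives $v_r\geq\min\{\varepsilon r^3,\ nr^2/(C'\mathsf{d}^2)\}$ for $1\leq r\leq\mathsf{d}$. Hence, $W(x)=O(1+\mathsf{d}\log n/\sqrt n)$ for $x\geq1$, which proves the first part.

For the second part, a shortest path of length $\mathsf{d}$ contains the centers of at least $\mathsf{d}/(2r+1)$ disjoint balls of radius $r$. Thus, $v_r\leq n(2r+1)/\mathsf{d}$, and the sum in \eqref{W} has at least $(\mathsf{d}/x-1)/2$ terms. Each term is at least $1/\sqrt n$. Therefore, $W(x)\to\infty$ for every fixed $x$, and $x^*\to\infty$.
\end{Proof}

\section{Average Age Scaling for Sub-Linear Connectivity}\label{sect:degree}

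In \cite{asuman}, bounded age is obtained with $O(\sqrt n)$ connectivity in one specially designed network. In this section, we drop all symmetry assumptions on the graph, and find how much connectivity suffices regardless of how the links are placed.

\begin{theorem}\label{thm:degree}
Let $\sigma=\lambda_e$ and $1\leq\delta<n$. For uniform source rates, the largest value of $a^*$ over all connected networks with minimum degree at least $\delta$ is
\begin{align}
\Theta\Big(1+\big(n/\delta^2\big)^{1/3}\Big).
\end{align}
Further, connected networks with minimum degree $\Omega(\sqrt n)$ have $a^*=O(1)$ for arbitrary source rates.
\end{theorem}

\begin{Proof}
Let $x\geq1$, $T=x/\lambda$ and $1\leq r<R_T(i)$. The ball $\N_r(i)$ is not the whole network, so there is a shortest path of length $r$ from $i$. The nodes at distances $0,3,6,\ldots$ below $r$ on this path have disjoint neighborhoods inside $\N_r(i)$. Hence, $|\N_r(i)|\geq\delta r/3$. Let $V$ be an upper bound on the sizes of all these balls. Then, $r\leq3V/\delta$, and
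\begin{align}
W_i(T)\leq1+\sum_{1\leq r\leq3V/\delta}\sqrt{\frac{3}{\delta r}}\leq1+\frac{6\sqrt V}{\delta}.\label{degreebound}
\end{align}
We can always take $V=n$. With \eqref{equal} and \eqref{xstar}, this proves the last claim. For uniform source rates, we can take $V=n/x$. Then, the condition in \eqref{xstar} holds when $x$ is a large enough constant multiple of $1+(n/\delta^2)^{1/3}$, which proves the upper bound.

For the lower bound, we always have $x^*\geq1$. Consider the ring in which each node is joined to the $\lceil\delta/2\rceil$ nearest nodes on each side. Here, $v_r\leq1+(\delta+1)r$. For $x\leq n/2$, the sum in \eqref{W} has at least $n/(2x(\delta+1))$ terms, and each is at least $\sqrt{x/n}$. Thus, $W(x)\geq\sqrt{n/x}/(2\delta+2)$, and \eqref{W} requires $x=\Omega((n/\delta^2)^{1/3})$, concluding the proof.
\end{Proof}

In particular, for uniform source rates, every connected network has $a^*=O(n^{1/3})$, so the ring is the worst topology in order. As another example, consider the network of \cite{asuman} with $\sqrt n$ fully-connected clusters whose heads form a ring and receive all source updates. The bound given there is $O(n^{1/4})$. Theorem~\ref{thm:degree} shows that $O(1)$ is achievable on the same graph with the same source rates.

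\section{Conclusion and Discussion}

We studied gossip networks that share a total rate $B\geq\lambda$ and redistribute it only at sensing epochs. For Poisson epochs, we determined the optimal age of the worst node up to universal constants, on every undirected topology and for arbitrary source rates. The topology enters only through the growth of its balls, and the sensing rate enters only through the factor $1+\sigma T$, which is the mean number of frames available to spread one version. A look-ahead scheme on a fixed backbone attains the optimum in order.

In the setting of ASUMAN, this gives schemes that outperform uniform gossip on rings and grids, as asked in \cite{asuman}, and shows that no scheme with the same sensing rate improves on them in order. It also shows that dense connectivity is not needed for bounded age. Degree six suffices in the three-dimensional grid, while degree of order $\sqrt n$ suffices in every connected network.

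Our results have some limitations. They concern orders, and the constants in the proofs are large. The scheme needs the topology and the source rates to compute its backbone, a common clock for its cycles, and an instantaneous network-wide sensing phase. As in ASUMAN, a single node may use a large part of the total rate.

As a future direction, one may characterize the network-average age on graphs that are not vertex-transitive, where it can pay to neglect a few remote nodes. Another direction is to add a peak rate constraint for each node, or to learn the backbone from the sensing signals alone.

\end{document}
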